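\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{Prop}{Proposition}
\def\E{\mathbb{E}}
\def\Cov{\operatorname{Cov}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\title{No arbitrage and thermal equilibrium:\\ the Glosten-Milgrom model with many assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Touzo, Marsili and Zagier attached a temperature to the Glosten-Milgrom market for one binary asset, and suggested that absence of arbitrage is a financial form of the second law. We turn this analogy into an equivalence, for any finite number of non-constant assets with an integrable joint law. Arbitrage here means a profitable round trip of consecutive orders, placed after any history by an uninformed trader whom the market maker does not anticipate. Call two assets isothermal if they are two-valued and have the same temperature, or if they are copies of one asset with matching market depth. If the isothermal classes are mutually independent, there is no arbitrage. In every other case, once all temperatures are raised by a large common factor, there are riskless profits at least proportional to that factor. Two correlated binary assets form a Carnot engine, whose arbitrage threshold we locate within a constant factor when at most half of the traders are informed. Finally, in finite markets with reversible orders, quote-independent order probabilities and non-collinear payoffs, absence of arbitrage for every prior forces a Gibbs law for the orders, and hence an entropy bound on informed gains.
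\end{abstract}

Thermodynamics can be built from a prohibition. Kelvin's principle says that no cyclic process draws work from a single heat bath. Temperature acquires its meaning from this principle: two baths have the same temperature exactly when no engine can run between them. Finance also starts from a prohibition, that of arbitrage. One may ask whether it too leads to a temperature.

Touzo, Marsili and Zagier~\cite{TMZ} studied the Glosten-Milgrom (GM) model~\cite{GM} for one asset of value $Y\in\{0,1\}$, known to a fraction $\nu$ of the traders. They mapped it to a Szil\'ard engine and proved that the gain $G$ of the informed traders satisfies
\be\label{TMZ}
\E[G]\le T\,H[Y],\qquad T=\Bigl(\frac{1+\nu}2\log\frac{1+\nu}{1-\nu}\Bigr)^{-1},
\ee
where $H$ is the Shannon entropy. Carmier~\cite{Carmier} extended the bound to finite horizons. Both papers present it as a generalisation of the no-arbitrage hypothesis, and both ask about several assets. Yet absence of arbitrage plays no part in either proof. Moreover, with only one asset, there is nothing against which the temperature could be compared.

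Two assets come into contact when their values are dependent, because an order in one then moves the price of the other. We determine which systems of assets withstand this contact. Let $\eps$ be a common inverse scale of the temperatures, and let $A(\eps)$ be the supremum of the riskless profits of an uninformed trader's round trips. Our main result, Theorem~\ref{main}, is the following dichotomy, valid for every integrable joint law of non-constant assets:
\be\label{dich}
\begin{array}{ll}
A(\eps)=0\ \text{ for all }\eps & \text{if the isothermal classes are mutually independent,}\\[3pt]
A(\eps)\ge c/\eps\ \text{ for all small }\eps\quad & \text{otherwise, for some }c>0.
\end{array}
\ee
Thus, at high temperature, two dependent assets that are not copies of each other can be traded without arbitrage only if both are two-valued and their temperatures agree. The temperature that must agree is that of Eq.~\eqref{TMZ}, up to a normalising factor. In particular, the GM model can be manipulated when it is applied to imperfectly correlated Gaussian assets, or to a stock together with an option on it.

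Two further results hold at finite temperature. Theorem~\ref{carnot} describes the engine that runs between two binary assets at different temperatures. Theorem~\ref{gibbs} leaves the GM mechanism and treats finite markets with arbitrary claims and quote-independent order probabilities. There the existence of a temperature, and a bound like~\eqref{TMZ}, are deduced from absence of arbitrage for every prior.

The round-trip criterion is that of Huberman and Stanzl~\cite{HS}. They, and later Schneider and Lillo~\cite{SL}, showed that it forces cross-impact to be symmetric when the impact function is given in advance. That idea is one step of our proof. Here, however, impact comes from Bayes's rule and depends on the whole past, and the work lies in controlling the beliefs that trading can produce. Allen and Gorton~\cite{AG} found manipulation in a one-asset GM market with asymmetric buyers and sellers. Jha~\cite{Jha} describes round trips as thermodynamic cycles for exogenous impact, and mentions engines between venues as a future direction. Chater and MacKay~\cite{CM} extract money from temperature differences in an axiomatic macroeconomic theory. We know of no earlier classification of the arbitrage-free multi-asset GM markets.

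Section~\ref{sec:model} defines the model. Section~\ref{sec:thermo} develops its thermodynamics and states the three theorems. They are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} discusses their scope.

\section{The Glosten-Milgrom model with many assets}\label{sec:model}

There are $d$ assets with values $Y=(Y_1,\dots,Y_d)$, drawn once from a law $\mu_0$. Each $Y_i$ is integrable and not almost surely constant. At each date an asset $i$ is drawn, independently of everything else and with fixed positive probabilities. The market maker quotes an ask $a$ and a bid $b$ for one unit of it. With probability $\nu_i\in(0,1)$ the trader who arrives is informed. He buys if $Y_i>a$, sells if $Y_i<b$, and abstains otherwise. With probability $1-\nu_i$ he is a noise trader, who buys or sells with equal probability. We set
\[
h_i=\log\frac{1+\nu_i}{1-\nu_i}\,.
\]

The market maker is competitive, so each quote is the expected value of the asset given the past and given that the quote is hit. Let $\mu$ be her current belief and $p=\E_\mu Y_i$ the current price. The probability of a purchase given $Y$ is proportional to $\exp(h_i\one\{Y_i>a\})$, and that of a sale to $\exp(h_i\one\{Y_i<b\})$. The quotes are therefore the unique solutions of
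\be\label{quotes}
a-p=(e^{h_i}-1)\,\E_\mu(Y_i-a)_+\,,\qquad p-b=(e^{h_i}-1)\,\E_\mu(b-Y_i)_+\,.
\ee
Write $\sigma=1$ for a purchase and $\sigma=-1$ for a sale. An order executed at price $p'$ changes the belief to
\be\label{update}
\mu'(dy)\;\propto\;\exp\bigl(h_i\one\{\sigma(y_i-p')>0\}\bigr)\,\mu(dy),\qquad\text{and}\qquad p'=\E_{\mu'}Y_i\,.
\ee
An abstention conditions $\mu$ on $b\le Y_i\le a$. For $d=1$ and $Y\in\{0,1\}$ this is the model of~\cite{TMZ}.

A \emph{round trip} is a finite sequence of consecutive orders with as many purchases as sales of each asset. If its orders have signs $\sigma_t$ and prices $p_t$, its profit is $-\sum_t\sigma_tp_t$. This does not depend on $Y$, so a trader who places these orders needs no information and bears no risk. The market maker treats his orders like all others.

An \emph{arbitrage} is a round trip with positive profit, begun after some history of positive probability. Because of the noise traders, every finite sequence of purchases and sales is such a history.

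\section{The thermodynamics of round trips}\label{sec:thermo}

\subsection{The Clausius inequality}

Suppose first that each $Y_i$ takes two values, a distance $\Delta_i$ apart. The quotes lie strictly between these values, so nobody abstains. The update~\eqref{update} multiplies the belief by a constant times $e^{\sigma y_i/\tau_i}$, where
\be\label{tau}
\boxed{\;\tau_i=\Delta_i/h_i\;}
\ee
We call $\tau_i$ the \emph{temperature} of asset $i$. For $\Delta_i=1$, the temperature in Eq.~\eqref{TMZ} is $T_i=2\tau_i/(1+\nu_i)$, and two such assets have equal $\tau$ if and only if they have equal $T$.

Take the logarithm of the update at time $t$ and subtract its mean under $\mu_t$. This gives
\[
\frac{\sigma_t(y_i-p_t)}{\tau_i}=\log\frac{\mu_t(y)}{\mu_{t-1}(y)}-D_{KL}(\mu_t\|\mu_{t-1}).
\]
Let $\Gamma_i(y)$ be the total gain on the orders in asset $i$ when $Y=y$. Summing over time, we obtain
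\be\label{path}
\sum_i\frac{\Gamma_i(y)}{\tau_i}=\log\frac{\mu_t(y)}{\mu_0(y)}-\mathcal D,\qquad
\mathcal D=\sum_{s=1}^tD_{KL}(\mu_s\|\mu_{s-1})\ge0 .
\ee
The logarithm is the work of the Szil\'ard engine of~\cite{TMZ,VPM} at unit temperature. It is also the payoff of Hanson's logarithmic market scoring rule~\cite{Hanson}. The term $\mathcal D$ is dissipation due to the spread. A round trip restores the belief, so it satisfies the Clausius inequality
\be\label{clausius}
\sum_i\frac{\Gamma_i}{\tau_i}\le0 .
\ee
Hence two-valued assets at a common temperature admit no arbitrage, whatever their joint law.

\subsection{The zeroth law}

We return to general assets. Fix $\kappa_1,\dots,\kappa_d>0$ and consider the family of markets
\[
h_i=\eps\kappa_i,\qquad\text{that is,}\qquad \nu_i=\tanh(\eps\kappa_i/2),\qquad \eps>0 .
\]
Letting $\eps\to0$ raises all temperatures by a common factor, and is the quasi-static limit of~\cite{TMZ}. Let $A(\mu_0,\eps)\in[0,\infty]$ be the supremum of the profits of all round trips after all histories.

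Put $V_i=Y_i/\kappa_i$. Assets $i$ and $j$ are \emph{isothermal} if at least one of the following holds:
\begin{itemize}
\item[(a)] $V_i$ and $V_j$ are two-valued with the same distance between their values, so that $\tau_i=\tau_j$;
\item[(b)] $V_i-V_j$ or $V_i+V_j$ is almost surely constant.
\end{itemize}
In case (b) the two assets are one asset sold in different lots, and $h$ is proportional to the lot size. Being isothermal is an equivalence relation, and it does not depend on $\eps$.

\begin{theorem}\label{main}
Let $\mu_0$ be an integrable law on $\mathbb R^d$ with non-constant coordinates. If the vectors $(Y_i)_{i\in C}$, indexed by the isothermal classes $C$, are mutually independent, then $A(\mu_0,\eps)=0$ for every $\eps>0$. Otherwise there are $c,\eps_0>0$, depending on $\mu_0$ and $\kappa$, such that
\[
A(\mu_0,\eps)\ge c/\eps\qquad\text{for all }\eps<\eps_0 .
\]
\end{theorem}

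By~\cite{TMZ}, $1/\eps$ is also the order of the total expected gain of all informed traders in a binary asset. Outside equilibrium, a trader who knows nothing can earn on the same scale.

The condition is much stronger than symmetry of the initial cross-impact. Two standard Gaussian assets with correlation $1/2$ and $\kappa_1=\kappa_2$ are exchangeable, yet they admit arbitrage for all small $\eps$.

\subsection{A Carnot engine}

At finite temperature the spread acts as friction, and a weak engine may fail to overcome it. Let $Y\in\{0,1\}^2$ have probabilities $\mu_{y_1y_2}>0$, and let
\[
J=\log\frac{\mu_{00}\,\mu_{11}}{\mu_{01}\,\mu_{10}}
\]
be the coupling between the assets. Trading does not change $J$. Suppose $\tau_1\ge\tau_2$. By~\eqref{clausius}, a round trip that earns $\Gamma_1>0$ in the hot market has efficiency
\be\label{eff}
\frac{\Gamma_1+\Gamma_2}{\Gamma_1}\le1-\frac{\tau_2}{\tau_1}\,,
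\ee
which is Carnot's bound.

\begin{theorem}\label{carnot}
Let $Y\in\{0,1\}^2$ have full support, and let $\nu_1\le\nu_2\le1/2$. If $|J|(\tau_1-\tau_2)\le4/5$, there is no arbitrage. If $|J|(\tau_1-\tau_2)\ge2.001$, round trips begun at time zero earn arbitrarily large profits. For fixed $\nu_1,\nu_2$, the supremum of the efficiency tends to the bound~\eqref{eff} as $|J|\to\infty$.
\end{theorem}

For $J>0$ the cycle has four strokes. The trader buys the hot asset, raises its price by buying the cold one, sells the hot asset, and then sells the cold one. He loses about $\tau_2J$ in the cold market and gains about $\tau_1J$ in the hot one. The first assertion also shows that Theorem~\ref{main} needs $\eps$ to be small.

\subsection{The gain of informed traders}

We now consider more general order flows. The state $\omega$ lies in a finite set, and there are finitely many types of order $x$. Order $x$ delivers a claim $\phi_x(\omega)$ to the trader, and has an opposite $\bar x$ with $\phi_{\bar x}=-\phi_x$ and $\bar{\bar x}=x$. Given $\omega$, the orders $X_1,X_2,\dots$ are independent, with probabilities $\lambda_x(\omega)>0$ that do not depend on the quotes. Each claim is priced at its expectation given all orders up to and including the present one. A round trip is a sequence of orders whose claims add up to zero. The GM model with two-valued assets is an example.

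\begin{theorem}\label{gibbs}
Suppose that the payoff vectors $(\phi_x(\omega))_x$, as $\omega$ varies, do not lie on one line. Then no round trip is profitable, for any prior, if and only if there are $\beta\ge0$ and constants $c_x>0$ such that
\be\label{ldb}
\lambda_x(\omega)=c_x\,e^{\beta\phi_x(\omega)}\qquad\text{for all }x,\omega .
\ee
Suppose this holds with $\beta=1/\tau>0$, and that at each date the order is of type $x$ and comes from a noise trader with a probability $n_x$ independent of $\omega$. Then the total gain $G_t$ of all other traders up to time $t$ satisfies
\be\label{second}
\boxed{\;\E[G_t]\le2\tau\,I(\omega;X_{\le t})\le2\tau\,H[\omega]\;}
\ee
where $I$ denotes mutual information.
\end{theorem}

The constant 2 cannot be lowered. For independent binary GM assets with a common $\nu$ we have $2\tau=(1+\nu)T$, and $\E[G]/T\to H[Y]$ as $\nu\to0$ by~\cite{TMZ}.

Under~\eqref{ldb} with $\beta>0$, the derivation of~\eqref{path} applies with the single temperature $\tau$. Consider an uninterrupted sequence of orders chosen without knowledge of $\omega$, with total gain $\Gamma$. Exponentiating~\eqref{path} and averaging over $\omega$ gives $\E[e^{\Gamma/\tau+\mathcal D}]=1$, an identity of Jarzynski type~\cite{Jar}. In particular $P(\Gamma\ge g)\le e^{-g/\tau}$. So in these markets, excluding riskless profits also makes large lucky profits exponentially rare.

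\section{Reachable beliefs and the proofs of the theorems}\label{sec:proofs}

Items \textbf{1--7} prove Theorem~\ref{main}. The first gives the absence of arbitrage. For the converse we construct ways of reshaping the belief by trading, impose symmetric cross-impact on all the beliefs so obtained, and solve the resulting constraints. Items \textbf{8} and \textbf{9} prove Theorems~\ref{carnot} and~\ref{gibbs}.

In \textbf{1--7}, laws and prices refer to the variables $V_i=Y_i/\kappa_i$. Equations~\eqref{quotes} and~\eqref{update} keep their form. If order $t$ has size $h_t\in\{h_1,\dots,h_d\}$, according to the asset traded, then a round trip satisfies
\be\label{profit}
\eps\times\text{profit}=-\sum_t\sigma_th_tp_t .
\ee
Nothing changes if we translate a $V_i$, or reflect it and exchange its purchases and sales.

\medskip
\textbf{1. Excursions of the price.} Consider orders in a single variable $V$, with arbitrary sizes $h_t>0$, signs $\sigma_t$ and prices $p_t$. Let $p_0$ be the initial mean. We claim that, for $r<s$,
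\be\label{exc}
p_t>p_r\ \text{ for all } r<t\le s\qquad\Longrightarrow\qquad\sum_{r<t\le s}\sigma_th_t>0 .
\ee
Let $B$ and $S$ be the total sizes of the purchases and sales in this block. The block multiplies the belief by $e^{\ell(V)}$, up to normalisation, where
\be\label{ell}
\ell(v)=\sum_th_t\one\{\sigma_t(v-p_t)>0\}\;\le\;B-\sum_{t:\,p_t>v}\sigma_th_t .
\ee
We use induction on $s-r$. Let $y>p_r$ be the lowest price in the block. For $v<y$ we have $\ell(v)=S$. For $v>y$, the times with $p_t>v$ split into shorter runs, each preceded by a price at most $v$. The induction hypothesis then gives $\ell(v)\le B$. Since $p_s\ge y$,
\[
0\le\E_{\mu_r}\bigl[(V-y)e^{\ell(V)}\bigr]\le e^B\,\E_{\mu_r}(V-y)_+-e^S\,\E_{\mu_r}(y-V)_+ .
\]
But $\E_{\mu_r}(V-y)_+<\E_{\mu_r}(y-V)_+$, because $p_r<y$. Hence $B>S$, which is~\eqref{exc}. By reflection, a block of prices below $p_r$ has negative net size. It follows that
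\be\label{single}
\sum_t\sigma_th_t(p_t-p_0)=\int_{p_0}^\infty\sum_{t:\,p_t>v}\sigma_th_t\,dv-\int_{-\infty}^{p_0}\sum_{t:\,p_t<v}\sigma_th_t\,dv\;\ge\;0 .
\ee

Now suppose that the isothermal classes are independent. Every update, including an abstention, multiplies the belief by a function of one coordinate. So the classes stay independent, and a round trip splits into separate round trips, one in each class. In a class of two-valued assets the profit is at most zero by~\eqref{clausius}. Any other class consists of translates and reflections of one variable, and the profit is at most zero by~\eqref{profit} and~\eqref{single}. This proves the first half of Theorem~\ref{main}.

\medskip
\textbf{2. Safe laws.} Convergence of laws will mean $\int(1+|v|)\,d|\mu_n-\mu|\to0$. Call an integrable law $\mu$ with non-constant coordinates \emph{safe} if there are $\eps_n\to0$ and $\mu_n\to\mu$ with $\eps_nA(\mu_n,\eps_n)\to0$. If the lower bound of Theorem~\ref{main} fails, then $\mu_0$ is safe. We must therefore show that the isothermal classes of a safe law are independent.

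Marginals of safe laws are safe. By a diagonal argument, so is any limit of safe laws that has non-constant coordinates. Also $A(\mu',\eps)\le A(\mu,\eps)$ whenever $\mu'$ is reached from $\mu$ by finitely many orders. So we obtain new safe laws by trading from $\mu_n$ in the market $\eps_n$ and taking a subsequential limit.

In \textbf{2--4} we fix a safe law $\mu$ and trade one coordinate $V=V_i$, with $h=\eps_n\kappa_i$ and $n$ large. Write $p=\E_\mu V$ and $U=(\operatorname{ess\,inf}V,\operatorname{ess\,sup}V)$. Equation~\eqref{quotes} gives two bounds on the price steps.

First, suppose that all prices so far lie in a compact interval $K\subset U$. The conditional laws on the two half-lines outside $K$ are then still those of $\mu_n$. So the current value of $\E|V|$ is bounded in terms of $\mu$ and $K$, and the next step is $O(h)$.

Second, consider a run of purchases started from a belief $\mu'$. The density relative to $\mu'$ is nondecreasing in $V$. So every step that ends at or below $y$ has length at least $h\,\E_{\mu'}(V-y)_+$. In particular the run eventually passes any given $y\in U$. Runs of sales behave symmetrically.

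\medskip
\textbf{3. Flows.} Buy repeatedly from $\mu_n$, and let $z_n(v)$ be $h$ times the number of purchases at prices below $v$. By the lower bound on the steps, for each $y\in U$ there is a constant $C_y$ with
\[
0\le z_n(v')-z_n(v)\le C_y(v'-v)+h\qquad(v<v'\le y).
\]
A subsequence therefore converges, uniformly on each $(-\infty,y]$, to a locally Lipschitz function $z$ that vanishes on $(-\infty,p]$. Stopping at the last price below $y>p$ shows that
\[
\mu^y\;\propto\;e^{z(\min(V,y))}\,\mu
\]
is safe, and that the mean of $V$ under $\mu^y$ is $y$. Selling gives laws $\mu^y$ for $y<p$ in the same way, and we put $\mu^p=\mu$.

We call $(\mu^y)_{y\in U}$ a \emph{flow} of asset $i$ from $\mu$, and write $\E^y$ and $\Cov^y$ for its moments. The density $d\mu^y/d\mu$ is a function of $V$, bounded away from $0$ and $\infty$. It is constant on $\{V\ge\max(p,y)\}$ and on $\{V\le\min(p,y)\}$.

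For any integrable $f$, the map $y\mapsto\E^yf$ is locally Lipschitz. For almost every $y>p$ its derivative is $z'(y)\Cov^y(f,\one\{V>y\})$, and the choice $f=V$ identifies $z'$. The same computation applies below $p$, and we get
\be\label{deriv}
\frac{d}{dy}\E^yf=\frac{\Cov^y(f,\one\{V>y\})}{\Cov^y(V,\one\{V>y\})}\qquad\text{for almost every }y\in U .
\ee
We shall also use the implication
\be\label{condmean}
\E^yf=c\ \text{ for all }y\in U\qquad\Longrightarrow\qquad\E_\mu[f\,|\,V]=c .
\ee
Indeed, by~\eqref{deriv}, $f-c$ has zero $\mu^y$-integral over both $\{V>y\}$ and $\{V\le y\}$, for almost every $y$. The density is constant on one of these sets, and $\E_\mu f=c$. So $\E_\mu[(f-c)\one\{V>y\}]=0$ for almost every $y$, which proves~\eqref{condmean}.

\medskip
\textbf{4. Digging.} An oscillating price persuades the market maker that the value lies outside the range of the oscillation. We prove two statements of this kind.
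\begin{itemize}
\item[(D1)] Let $\alpha<p<\beta$ be points of $U$ that are not atoms of $V$, and let $y\in(\alpha,\beta)$. The law $(a\one\{V<\alpha\}+b\one\{V>\beta\})\mu$ is safe, where $a,b>0$ are chosen to give mass 1 and mean $y$.
\item[(D2)] If $p$ is an atom of $V$ and $0<\theta<1$, the law proportional to $(\one\{V\ne p\}+\theta\one\{V=p\})\mu$ is safe.
\end{itemize}
Starting from $\mu_n$, buy until the price exceeds $\beta$, sell until it is below $\alpha$, and repeat. By \textbf{2}, all prices stay within $O(h)$ of $[\alpha,\beta]$. In the notation of~\eqref{ell}, applied to all orders so far, the belief is proportional to $w_n(V)\mu_n$ with $w_n=e^{\ell-\max(B,S)}$.

Let $v\ge p_0$. By~\eqref{exc}, each run of prices above $v$ has positive net size, and this is a multiple of $h$. So $\ell(v)\le B-kh$ if there have been $k$ such runs. Likewise, for $v\le p_0$, we have $\ell(v)\le S-kh$ after $k$ runs below $v$. Hence $w_n\le1$ at all times, and $w_n\le e^{-kh}$ on $[\alpha,\beta]$ after $k$ oscillations. On the two half-lines that the price has not visited, $w_n$ takes constant values, the larger of which is~1.

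For (D1), perform $k_n$ oscillations with $k_nh\to\infty$, and then buy until the price exceeds $y$. Along a subsequence, $w_n\mu_n\to(a\one\{V<\alpha\}+b\one\{V>\beta\})\mu$ with $\max(a,b)=1$. The normalised limit has mean $y$, which forces $a,b>0$ and fixes their ratio.

For (D2), use intervals $(\alpha_n,\beta_n)$ that contain $p$ and $\E_{\mu_n}V$ and shrink to $p$. Stop as soon as $w_n(p)\le\theta$. One order changes $\log w_n(p)$ by at most $h$, so $w_n(p)\to\theta$. A subsequential limit is $(a\one\{V<p\}+\theta\one\{V=p\}+b\one\{V>p\})\mu$ with $\max(a,b)=1$. Its normalised mean is $p$, so $a=b=1$.

\medskip
\textbf{5. Symmetry of cross-impact.} Until \textbf{7} we take $d=2$. For a given law, write $m_i=\E V_i$ for the two prices and $s_i=\one\{V_i>m_i\}$ for the two \emph{signs}, and put
\[
\delta_i=\E[V_i\,|\,s_i=1]-\E[V_i\,|\,s_i=0]>0 .
\]
The law is \emph{regular} if neither $m_i$ is an atom of $V_i$. It is \emph{gapped} if each $V_i$ avoids a neighbourhood of $m_i$. A \emph{cell} is a value of $s=(s_1,s_2)$ with positive probability.

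Let $\mu$ be safe and regular, and put $\Lambda_{ij}=\Cov(V_i,s_j)$. We first show that
\be\label{sym}
\Lambda_{12}=\Lambda_{21}.
\ee
Fix a small $\eta>0$. From $\mu_n$, buy asset 1, buy asset 2, sell asset 1 and sell asset 2, using $\lfloor\eta/h_i\rfloor$ orders in each leg. The unnormalised log-density stays in $[0,4\eta]$, so for large $n$ the prices stay within $C\eta$ of $m_1$ and $m_2$. Let $z_i$ be $h_i$ times the current position in asset $i$, and let $R$ be the event that $|V_i-m_i|\le C\eta$ for some $i$. Up to a constant, the log-density is
\be\label{logd}
z_1s_1+z_2s_2+O(\eta)\one_R .
\ee
By regularity, $\E_\mu[(1+|V|)\one_R]\to0$ as $\eta\to0$. So when $n\to\infty$ and then $\eta\to0$, the price of asset $i$ is $m_i+\Lambda_{i1}z_1+\Lambda_{i2}z_2+o(\eta)$, uniformly along the trip. The quantity~\eqref{profit} is then $(\Lambda_{12}-\Lambda_{21})\eta^2+o(\eta^2)$. Safety gives $\Lambda_{12}\le\Lambda_{21}$, and exchanging the assets gives~\eqref{sym}.

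Next we show that every safe regular law satisfies the stronger conditions
\be\label{G}
\E[V_i\,|\,s_1,s_2]=\E[V_i\,|\,s_i]\quad(i=1,2),\qquad\Cov(s_1,s_2)\,(\delta_1-\delta_2)=0 .
\ee

Such a law is a limit of safe gapped laws. To see this, use (D1) to remove a small interval around $m_1$, keeping that price. Then move the second price to a non-atom by a flow, and remove an interval around it. The last two changes can be made so small that the first price stays in its gap. By regularity, the masses and first moments of the cells converge along this approximation. So it is enough to prove~\eqref{G} for gapped laws.

If $\mu$ is gapped, then $\mu(R)=0$ for small $\eta$. The computation leading to~\eqref{logd} shows that the tilted laws proportional to $e^{z\cdot s}\mu$ are safe for all $z$ near $0$. They are regular and have the same signs. Let $\pi_s$ be the mass of cell $s$ under $\mu$, and let $F_i(s)=\E_\mu[V_i\,|\,s]$. For the tilted laws, Eq.~\eqref{sym} reads
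\[
\sum_{s,s'}\pi_s\pi_{s'}e^{z\cdot(s+s')}\Bigl[\bigl(F_1(s)-F_1(s')\bigr)(s_2-s_2')-\bigl(F_2(s)-F_2(s')\bigr)(s_1-s_1')\Bigr]=0 .
\]
The coefficient of each exponential must vanish. A pair of cells that differ in one coordinate is determined by $s+s'$, so $F_i$ depends only on $s_i$. The coefficient of $e^{z_1+z_2}$ is then $2(\pi_{00}\pi_{11}-\pi_{01}\pi_{10})(\delta_1-\delta_2)$. This proves~\eqref{G}.

\medskip
\textbf{6. Dependent signs.} We claim that \emph{if a safe regular law has dependent signs and at least three cells, then both assets are two-valued}. By the approximation in \textbf{5} we may assume that $\mu$ is gapped, since a limit of two-valued laws has at most two values.

Call the event $\{s_i=u\}$ a \emph{side}, and call it \emph{flat} if $V_i$ is constant on it. Suppose that $\{s_1=1\}$ is not flat, and let $e$ be the essential infimum of $V_1$ on it. We remove a little mass from the bottom of this side. If $e$ is not an atom, apply (D1) with $\alpha<m_1$ in the gap, $\beta$ slightly above $e$, and $y=m_1$. If $e$ is an atom, flow asset 1 up to $e$, apply (D2) with $\theta$ near 1, and flow back to $m_1$. Each of these two flows multiplies the two sides of asset 1 by constants.

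In both cases we get a safe law $\mu'\ll\mu$, as close to $\mu$ as we wish, with constant density on $\{s_1=0\}$ and with a strictly larger $\delta_1$. When $\mu'$ is close enough it is gapped, it has the same signs and cells, and its signs are dependent. By~\eqref{G}, $\delta_1=\delta_2$ under both laws. So $\E[V_2\,|\,s_2=v]$ has changed for some $v$.

For that $v$, the side $\{s_2=v\}$ is not flat. Nor is $(0,v)$ a cell: otherwise, by~\eqref{G}, the conditional mean could be computed on that cell, where the density is constant. By symmetry we obtain the following rule, for $\{i,j\}=\{1,2\}$:
\begin{quote}
If $\{s_i=u\}$ is not flat, there is a $v$ such that $P(s_i=1-u,\,s_j=v)=0$ and $\{s_j=v\}$ is not flat.
\end{quote}
With four cells, all sides are therefore flat. With three cells, let $(u_1,u_2)$ be the missing value. The rule shows first that the two sides $\{s_i=u_i\}$ are flat, and then that the two sides $\{s_i=1-u_i\}$ are flat. This proves the claim.

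\begin{Prop}
Under a safe law on $\mathbb R^2$, the two assets are isothermal or independent.
\end{Prop}

\begin{proof}
If both assets are two-valued, the law is regular and~\eqref{G} gives the result. Suppose they are not. Let $\mathcal O$ be the set of laws obtained from the given one by finitely many flows. They are safe, and their densities are positive products $g_1(V_1)g_2(V_2)$. So it suffices to prove the conclusion under any one of them. By \textbf{6},
\be\label{tri}
\text{under each regular law in $\mathcal O$, the signs are independent, equal or complementary.}
\ee

Regular laws are easy to reach. Suppose $m_1$ is not an atom of $V_1$, which a flow of asset 1 can arrange, and flow asset 2 upwards over a short interval. The first price is continuous along this flow, so it is either constant or takes uncountably many values. In both cases it is a non-atom for uncountably many values of the second price. Hence an arbitrarily short upward flow of asset 2 leads to a regular law.

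Let $\mu\in\mathcal O$ be regular, and consider a flow of asset 1 from $\mu$. Put $r(y)=\E^yV_2$ and
\[
\rho(y)=\frac{\Cov^y(V_2,\one\{V_1>y\})}{\Cov^y(V_1,\one\{V_1>y\})}\,.
\]
The function $\rho$ is right-continuous, and $r'=\rho$ almost everywhere by~\eqref{deriv}. If $\mu^y$ is regular, then~\eqref{G} gives $\rho(y)=0$, $1$ or $-1$ in the three respective cases of~\eqref{tri}. If it is not regular, then $y$ or $r(y)$ lies in a fixed countable set. Since $r'=0$ almost everywhere on each level set of $r$, we have $\rho=0$ at almost all such $y$. By right-continuity, $\rho(y)\in\{0,1,-1\}$ for every $y$.

\smallskip
\emph{Case 1: the signs are independent under every regular law in $\mathcal O$.} Then $\rho=0$ and $r$ is constant. So $\mu^y$ is regular for all but countably many $y$, with the same $s_2$. By~\eqref{deriv}, $\E^ys_2$ is constant. By~\eqref{condmean}, $s_2$ is independent of $V_1$ under $\mu$. This holds for every regular $\mu\in\mathcal O$.

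Now flow asset 2 from $\mu$. By symmetry, all but countably many laws of this flow are regular, so $\one\{V_2>y\}$ is independent of $V_1$ under them. Applying~\eqref{deriv} and~\eqref{condmean} to bounded functions of $V_1$ shows that $V_1$ and $V_2$ are independent.

\smallskip
\emph{Case 2: some regular $\mu\in\mathcal O$ has equal or complementary signs.} After reflecting and translating $V_2$, we may assume $s_1=s_2$ and $m_1=m_2=m$. Then $\rho(m)=1$. We show that $\rho(y)=1$ for all $y\ge m$ in the range of the flow.

Suppose not, and let $y^*$ be the infimum of the exceptions. By right-continuity, $y^*>m$, and $\rho$ equals a constant other than 1 on some interval $[y^*,y^*+\eta)$. On $[m,y^*]$ we have $r(y)=y$. So for all but countably many $y\in[m,y^*)$ the law $\mu^y$ is regular with $\rho(y)=1$, which means that
\be\label{levels}
\{V_1>y\}=\{V_2>y\}\quad\text{almost surely.}
\ee
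It follows that $V_2\ge y^*$ on $\{V_1>y^*\}$. The numerator of $\rho(y^*)$ is $\E^{y^*}[(V_2-y^*)\one\{V_1>y^*\}]\ge0$. Hence $\rho(y^*)=0$, and $V_2=y^*$ on $\{V_1>y^*\}$. Also $r=y^*$ on $[y^*,y^*+\eta)$.

Choose a non-atom $y$ of $V_1$ in $(y^*,y^*+\eta)$. A short upward flow of asset 2 from $\mu^y$ gives a regular law under which both prices exceed $y^*$. Its events $\{s_1=1\}$ and $\{s_2=1\}$ are non-null and disjoint, so the signs are neither independent nor equal. Both events miss the non-null event $\{V_1<m\}=\{V_2<m\}$, so the signs are not complementary. This contradicts~\eqref{tri}.

Thus~\eqref{levels} holds for almost every $y$ between $m$ and $\operatorname{ess\,sup}V_1$. Exchanging the assets, and reflecting both, extends it to almost every $y$ in the union of their two ranges $U$. Outside the closure of this union it is trivial. Integrating over $y$ gives $\E|V_1-V_2|=0$, so the assets are isothermal.
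\end{proof}

\textbf{7. Many assets.} Let $\mu_0$ be a safe law on $\mathbb R^d$, and let $\mathcal O$ be the set of laws obtained from it by finitely many flows. They are all safe and equivalent to $\mu_0$, so they have the same isothermal classes. By the Proposition, two assets in different classes are independent under every law in $\mathcal O$. It remains to pass from pairs to mutual independence.

Let $K$ be a set of assets, and write $V_K=(V_j)_{j\in K}$. Suppose that a bounded function $f$ has mean zero under all laws obtained from some $\mu\in\mathcal O$ by flows of assets in $K$. By~\eqref{condmean}, the same is true of $f\,g(V_j)$, for every $j\in K$ and bounded $g$. Iterating gives $\E_\mu[f\prod_{j\in K}g_j(V_j)]=0$, and hence $\E_\mu[f\,|\,V_K]=0$.

Let $C$ be a class and $K$ its complement. For $i\in C$, Eq.~\eqref{deriv} shows that flows of assets in $K$ preserve the mean of every bounded function of $V_i$. By the preceding paragraph, $V_i$ is independent of $V_K$ under every law in $\mathcal O$. Now~\eqref{deriv} shows that flows of assets in $C$ preserve the mean of every bounded function of $V_K$. So $V_K$ is independent of $V_C$. Each class is thus independent of all the others taken together, which completes the proof of Theorem~\ref{main}.

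\medskip
\textbf{8. Proof of Theorem~\ref{carnot}.} Replacing $Y_2$ by $1-Y_2$ if necessary, assume $J\ge0$. Let $\psi(u)=1/(1+e^{-u})$. After net purchases $(n_1,n_2)$ the belief is proportional to $e^{z\cdot y}\mu_0$, with $z_i=n_ih_i$. The prices are $P_i(z)=\partial_i\log\E_{\mu_0}e^{z\cdot Y}$, and
\[
P_1=\psi\bigl(z_1+k(z_2)\bigr),\qquad k(z_2)=\log\frac{\mu_{10}+\mu_{11}e^{z_2}}{\mu_{00}+\mu_{01}e^{z_2}}\,.
\]
The function $k$ is monotone, with limits $L=\log(\mu_{10}/\mu_{00})$ and $L+J$.

A round trip traces a closed polygon in the $z$-plane. Consider an order in asset $i$ that starts from log-odds $u_0$, and write $h=h_i$. Its cost exceeds $\tau_i\int P_i\,dz_i$, taken along its edge, by
\[
\frac1h\int_0^hu\,\psi'(u_0+\sigma u)\,du\;\ge\;\Bigl(\frac1h-\frac1{e^h-1}\Bigr)\int_0^h\psi'(u_0+\sigma u)\,du\;\ge\;\frac25\,|\Delta P_i| ,
\]
where $\Delta P_i$ is the price change. The first inequality holds because $e^u\psi'(u_0+\sigma u)$ is nondecreasing in $u$, and the second because $h\le\log3$. Let $Q$ be the sum of these $|\Delta P_i|$ over the trip. Since $\oint(P_1dz_1+P_2dz_2)=0$,
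\[
\text{profit}\;\le\;(\tau_1-\tau_2)\Bigl|\oint P_1\,dz_1\Bigr|-\frac25\,Q .
\]
Now $\oint P_1\,d(z_1+k)=0$, so $\oint P_1\,dz_1=\oint(k-L-J/2)\,dP_1$. Also $|\partial_2P_1|=|\Cov(Y_1,Y_2)|\le\operatorname{Var}Y_2=\partial_2P_2$, so $\oint|dP_1|\le Q$. The profit is therefore at most $\bigl(\frac12J(\tau_1-\tau_2)-\frac25\bigr)Q$. This proves the first assertion.

For the others, let $(n_1,n_2)$ go anticlockwise round the square with corners $(\pm N,\pm N)$. With $k_\pm=k(\pm Nh_2)$, the gain in the first market is
\[
\Gamma_1=\sum_{n=-N}^{N-1}\psi(nh_1+k_+)-\sum_{n=-N+1}^{N}\psi(nh_1+k_-)\;\xrightarrow[N\to\infty]{}\;\sum_{n\in\mathbb Z}g(L+nh_1)-1,
\]
where $g(u)=\psi(u+J)-\psi(u)$. The Fourier transform of $\psi'$ is $\pi\xi/\sinh\pi\xi$. Hence $\hat g(0)=J$ and $|\hat g(\xi)|\le2\pi/\sinh\pi|\xi|$. Poisson summation, and the same computation for the second market, give the limits\footnote{The error $e_i$ is a difference of two values of the periodic function $F_-$ of~\cite{TMZ}, which is related there to the Weierstrass zeta function.}
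\[
\Gamma_1\to\tau_1J-1+e_1,\qquad\Gamma_2\to-\tau_2J-1+e_2,\qquad
|e_i|\le\frac{4\pi}{h_i}\sum_{l\ge1}\frac1{\sinh(2\pi^2l/h_i)}<10^{-6}.
\]
The resulting efficiency tends to $1-\tau_2/\tau_1$ as $J\to\infty$. If $J(\tau_1-\tau_2)\ge2.001$, the cycle is profitable for large $N$. It restores the belief, so it can be repeated at will, while the cost of going from $(0,0)$ to a corner and back is paid only once.

\medskip
\textbf{9. Proof of Theorem~\ref{gibbs}.} Assume~\eqref{ldb}. If $\beta=0$, prices never move and round trips earn nothing. If $\beta>0$, a round trip restores the belief, and by the derivation of~\eqref{path} its profit is $-\tau\mathcal D\le0$.

Conversely, assume that no round trip is profitable. Take a prior supported on two states $\omega,\omega'$ with different payoff vectors.\footnote{The profit of a given round trip is continuous in the prior. So it is enough to assume the hypothesis for priors of full support.} Put
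\[
d_x=\phi_x(\omega)-\phi_x(\omega'),\qquad u_x=\log\frac{\lambda_x(\omega)}{\lambda_x(\omega')}\,.
\]
Order $x$ adds $u_x$ to the log-odds $L$, and then costs $\phi_x(\omega')+d_x\psi(L)$. The first term cancels over a round trip, and we are free to choose the initial $L$. We write $x^N$ for $N$ successive orders $x$. Let $d_x>0$.

First, $u_{\bar x}=-u_x$. Otherwise we may assume $u_x+u_{\bar x}>0$, after exchanging $\omega$ with $\omega'$ and $x$ with $\bar x$ if necessary. Play $x^N\bar x^N$ from $L=-\eta N$, with $\eta>0$ small and $N\to\infty$. If $u_x>0$, all the orders $\bar x$ have $\psi\to1$, while a positive fraction of the orders $x$ have $\psi\to0$. If $u_x\le0$, all the orders $x$ have $\psi\to0$, while a positive fraction of the orders $\bar x$ have $\psi\to1$. Either way the trip is profitable. The trip $x\bar x$ now shows that $u_x\ge0$.

Second, $d_y=0$ implies $u_y=0$. Otherwise one of $x\,y^N\bar x\,\bar y^N$ and $\bar x\,y^Nx\,\bar y^N$ is profitable for large $N$.

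Third, let $d_y>0$ and play $x^ny^m\bar x^n\bar y^m$. If $u_x=0<u_y$, this is profitable for $m=1$ and large $n$. If $u_x,u_y>0$, take $n=\lfloor N/u_x\rfloor$ and $m=\lfloor N/u_y\rfloor$, and start from $L=-N$. Up to $O(1)$, the four legs take $L$ to $0$, $N$, $0$ and $-N$. So the profit is $N(d_x/u_x-d_y/u_y)+o(N)$. Since $x$ and $y$ can be exchanged, we conclude that $u_x/d_x=u_y/d_y$ in all cases.

Together these facts give a number $\beta_{\omega\omega'}\ge0$ such that, as vectors indexed by the orders,
\[
\log\lambda(\omega)-\log\lambda(\omega')=\beta_{\omega\omega'}\bigl(\phi(\omega)-\phi(\omega')\bigr).
\]
If three payoff vectors are not collinear, summing round their triangle shows that its three coefficients coincide. Fix such a triangle, with coefficient $\beta$. Any payoff vector forms a non-degenerate triangle with some two of its vertices. So $\log\lambda(\omega)-\beta\phi(\omega)$ does not depend on $\omega$, which is~\eqref{ldb}.

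It remains to prove~\eqref{second}. Take expectations under the current belief, and put $\bar\lambda_x=\E\lambda_x$ and $r_x=\lambda_x/\bar\lambda_x$. Order $x$ is priced at $\E[r_x\phi_x]$. The market maker breaks even, so the expected gain of the other traders at this date equals the expected loss of the noise traders. By~\eqref{ldb} this loss is
\[
\sum_xn_x\,\E[(r_x-1)\phi_x]=\tau\sum_xn_x\,\E[(r_x-1)\log r_x].
\]
We have $n_x\le\bar\lambda_x\min(1,r_x)$ in every state, and
\[
\min(1,r)\,(r-1)\log r\;\le\;2(r\log r-r+1)\qquad(r>0).
\]
For $r\ge1$ this is the inequality $\log r\ge2(r-1)/(r+1)$. For $r\le1$ the quantity $(1-r)^2$ lies between the two sides. The expected gain is thus at most $2\tau\sum_x\bar\lambda_x\E[r_x\log r_x]$, which is $2\tau$ times the conditional mutual information between $\omega$ and the next order. Summing over dates by the chain rule, as Carmier does in~\cite{Carmier}, gives~\eqref{second}.

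\section{Discussion}\label{sec:disc}

The market temperature of~\cite{TMZ} was obtained by writing the order flow as a Gibbs distribution, with a chosen unit of energy. We have seen that it behaves as a temperature in the operational sense. Two-valued assets at equal temperatures drive no engine. Dependent ones at unequal temperatures do, once friction is small enough, and the engine obeys Carnot's bound. In the setting of Theorem~\ref{gibbs}, the Gibbs form and the entropy bound are themselves consequences of no arbitrage.

Theorem~\ref{main} also limits the GM model as a theory of related securities. Suppose that the index $Y_1+Y_2$ is listed alongside two independent constituents. It takes at least three values, is a copy of neither constituent, and is not independent of them. So for small $\eps$ the listing creates arbitrage in a market that had none, whatever the proportions $\kappa_i$. Breaking even on each order, against the traders she expects, does not protect the market maker from a cycle of orders.

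The restrictions should be kept in mind. The manipulator trades without interruption, and the market maker does not allow for his presence. Our results therefore say when the GM quotes invite manipulation, and do not describe an equilibrium that includes it. The arbitrage of Theorem~\ref{main} may require an unlikely history, and the proof gives no explicit values for $c$ and $\eps_0$. For a fixed prior at fixed temperatures, we have located the threshold only for two binary assets, and only within a constant factor. It would be interesting to find that threshold for general laws, and to learn whether the entry of manipulators, who add uninformed volume, drives the temperatures together.

\end{document}
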